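# Minimax Scalar Quantization for Parameter Estimation Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically smallest worst-case loss of Fisher information for an $N$-level scalar quantizer that may not depend on the unknown parameter. The minimum is taken over all quantizers, including randomized ones and those with disconnected cells. For a location parameter in smooth log-concave noise, we obtain one formula that holds uniformly in the size of the parameter range. It reduces to the known high-resolution formula when the range is a point. On the whole line it gives a relative loss $4\log N/(3N^2)$ for a Gaussian mean. For noise with power tails the exponent changes and the constant involves the Riemann zeta function. In the Cauchy case the relative loss is $\sqrt7\,\pi/(3N)$. Scale parameters are also treated. On the whole line, a fixed uniform quantizer that sends its index modulo $N$ is asymptotically optimal.

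## I. Introduction

A sensor in a network usually sends only a few bits per measurement, and the fusion center uses them to estimate a parameter. For large samples, the cost of this constraint is the Fisher information (FI) that the quantizer discards. The best quantizer depends on the parameter, so the cost also depends on what the sensor knows about it.

High-resolution approximations of the loss are given in [2] for uniform quantization and in [3] for a random parameter. For a deterministic parameter, Cabral Farias and Brossier [1] consider a smooth density $f$ with bounded support and score $S$. They find that the best quantizer with $N$ intervals loses

$$
L\approx\frac1{12N^2}\left[\int\left|\frac{\partial S}{\partial y}\right|^{2/3}f^{1/3}\,dy\right]^3. \tag{1}
$$

This is a counterpart of the Panter–Dite formula [4], and results of the same kind exist for grouped data [5], [6]. The thresholds achieving (1) depend on the true parameter, so in [1] they are updated from a running estimate. When the sensors are separate from the estimator, this requires feedback.

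Worst-case designs without feedback are studied in [7], and for one bit in [8]. A gap between adaptive and non-adaptive one-bit schemes is established in [9]. The bounds in [10], [11] concern estimation rates up to constant factors, which cannot detect a loss that vanishes as $N$ grows. High-resolution design with an averaged sensitivity is developed in [12], together with conditions under which disconnected cells bring no gain.

Quantizers that send an index modulo $N$ are familiar from coding with side information [13], [14] and from universal quantization [15]. For a Gaussian mean, the FI loss is the error in reconstructing the measurement when the decoder knows the mean. The balance between granular and folding errors in that problem is analyzed for nested lattices in [14]. Thus the modulo construction used below is not new. To our knowledge, its optimality among all quantizers, and the resulting minimax constants, are new.

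This work extends (1) from a known parameter to a parameter range of any size. The first step, Theorem 1, treats general models on a bounded range and is close in spirit to [3], [12]. The main result, Theorem 2, concerns a location parameter in $[-R,R]$ and log-concave noise. It states that the minimax loss satisfies

$$
L_N(R)\sim\frac{\min\{K(R),\,JT_N^2\}}{12N^2}\qquad\text{uniformly in }0\le R\le\infty . \tag{2}
$$

Here $K(0)$ is the cube in (1), $J$ is the mean squared derivative of the score, and $T_N$ is the length of the set where $f\ge N^{-2}\max f$. Theorem 3 gives the different law that holds for power tails.

Finally, we evaluate the constants for the generalized Gaussian and Student t families considered in [1], and we count the additional bits that replace feedback.

## II. Asymptotic Approximation

A measurement $Y$ takes values in an open interval $\mathcal Y$ and has a positive density $f(y;x)$, where $x$ is a scalar parameter. The model is assumed differentiable in quadratic mean, with score $S=\partial\log f/\partial x$ and FI $I_c=\mathbb E[S^2]$. A prime denotes differentiation in $y$.

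An $N$-level quantizer $Q$ is a family of measurable functions $q_1,\dots,q_N:\mathcal Y\to[0,1]$ with sum one. The output is $i$ with probability $q_i(Y)$. The family may depend on a random variable $U$ that is known to the fusion center, is independent of $Y$, and has a law free of $x$. We call $Q$ an *interval quantizer* if every $q_i$ is the indicator of an interval.

The score of the output is the conditional mean of $S$ [16]. Its FI $I_q$ therefore satisfies

$$
L(Q;x):=I_c-I_q=\mathbb E_U\sum_{i=1}^N\ell(q_i;x),\qquad 
\ell(q;x)=\min_{\sigma}\int q\,f\,(S-\sigma)^2\,dy. \tag{3}
$$

We call the minimizing $\sigma$ the centroid of $q$. If $q,\tilde q$ have probabilities $p,\tilde p$ and centroids $\sigma,\tilde\sigma$, the variance decomposition gives

$$
\ell(q+\tilde q;x)=\ell(q;x)+\ell(\tilde q;x)+\frac{p\tilde p}{p+\tilde p}(\sigma-\tilde\sigma)^2. \tag{4}
$$

Hence splitting an output, or deleting part of it, cannot increase the sum in (3).

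For a parameter set $\mathcal X$, define

$$
L_N(\mathcal X)=\inf_Q\ \sup_{x\in\mathcal X}L(Q;x), \tag{5}
$$

and let $L_N^{\rm int}(\mathcal X)$ be the infimum over interval quantizers. We ask two questions:

i) How fast, and with what constant, does $L_N(\mathcal X)$ tend to zero?

ii) Which quantizers achieve it?

For lower bounds we choose a finite measure $\pi$ on $\mathcal X$, fix $U$, and study

$$
\mathcal E=\sum_i\int\ell(q_i;x)\,\pi(dx). \tag{6}
$$

If $\mathcal E\ge e$ for every family $(q_i)$, then $L_N(\mathcal X)\ge e/\pi(\mathcal X)$. Below, $c$ and $C$ denote positive constants that may change from line to line, and $\log$ is the natural logarithm.

### Pairing bound for one output

A Taylor expansion cannot be used on a disconnected cell, so we compare its points two at a time. Let $D\subset\mathcal Y$ be compact, let $g>0$ be continuous on $D$, and let $\nu$ be the measure with density $g$ on $D$. With $\bar f=f/g$, put

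$$
\kappa(y,\tilde y)=\int\frac{\bar f(y;x)\bar f(\tilde y;x)}{\bar f(y;x)+\bar f(\tilde y;x)}\,[S(y;x)-S(\tilde y;x)]^2\,\pi(dx). \tag{7}
$$

Take an output $q$ with mass $m=\int q\,d\nu$. Let $y(u)\in D$, $0<u<m$, be the quantile function of the measure $q\,d\nu$. Then

$$
\ell(q;x)\ge\min_\sigma\int_0^m\bar f(y(u);x)\,[S(y(u);x)-\sigma]^2\,du .
$$

Pair $u$ with $m-u$, minimize over $\sigma$ separately for each pair, and integrate in $x$. This gives

$$
\int\ell(q;x)\,\pi(dx)\ge\int_0^{m/2}\kappa\big(y(u),y(m-u)\big)\,du. \tag{8}
$$

Since $q\le1$, we have $\nu([y(u),y(m-u)])\ge m-2u$. Suppose that, for some $\gamma>0$ and $h\in(0,\infty]$,

$$
\kappa(y,\tilde y)\ge\frac\gamma2\min\{\nu([y,\tilde y]),h\}^2\qquad\text{for all }y\le\tilde y\text{ in }D. \tag{9}
$$

Then the right side of (8) is at least $\frac\gamma4\int_0^m\min\{t,h\}^2dt$, which is convex in $m$. The masses of the $N$ outputs add up to $\nu(D)$, so Jensen's inequality gives

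$$
\mathcal E\ge\frac{\gamma\,\nu(D)^3}{12N^2}\qquad\text{whenever }\nu(D)/N\le h. \tag{10}
$$

For an interval quantizer, (9) is needed only for pairs in the closure of one cell.

### A. Bounded parameter set

Let $\mathcal X$ be a compact interval, possibly a point. We use three hypotheses.

**(H1)** $f$, $S$ and $S'$ are continuous on $\mathcal Y\times\mathcal X$.

**(H2)** There are $\rho<1$ and an increasing sequence $(a_k)_{k\in\mathbb Z}$ whose blocks $B_k=[a_k,a_{k+1}]$ cover $\mathcal Y$ and satisfy, for all $x\in\mathcal X$,

$$
|B_k|^2\sup_{B_k}(S')^2\;\mathbb P_x(B_k)\le C\rho^{|k|}\quad(k\in\mathbb Z),\qquad
\mathbb E_x\big[S^2;\,Y\notin[a_{-k},a_k]\big]\le C\rho^{k}\quad(k\ge1).
$$

**(H3)** For $y\ne\tilde y$, there is $x\in\mathcal X$ with $S(y;x)\ne S(\tilde y;x)$.

Hypothesis (H2) allows unbounded supports. It holds for a smooth positive model on a compact interval, with $a_k$ approaching the endpoints geometrically.

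For a probability measure $\pi$ on $\mathcal X$, write

$$
w=(S')^2f,\qquad w_\pi(y)=\int w(y;x)\,\pi(dx),\qquad \Phi(\pi)=\int w_\pi^{1/3}dy,\qquad K(\mathcal X)=\max_\pi\Phi(\pi)^3. \tag{11}
$$

Hölder's inequality and (H2) give $\int_{B_k}w_\pi^{1/3}\le C\rho^{|k|/3}$. Together with (H1), this shows that $\Phi$ is finite and weakly continuous. The maximum is therefore attained, at some $\pi^\star$. We assume $K(\mathcal X)>0$, since otherwise the score vanishes and there is no loss.

*Extremal regions.* Fix $k_0\ge1$ and $n\ge2$, and let $k_1$ be the smallest integer $k\ge k_0$ with $\rho^k\le n^{-3}$. Cut each block that lies between $a_{k_0}$ and $a_{k_1}$, or between $a_{-k_1}$ and $a_{-k_0}$, into $\lceil n\rho^{|k|/3}\rceil$ equal intervals. By (H2), block $B_k$ then loses at most $Cn^{-2}\rho^{|k|/3}$. The two remaining end intervals lose at most $Cn^{-3}$, as is seen by taking $\sigma=0$ in (3). Thus, outside $[a_{-k_0},a_{k_0}]$ and for all $x$,

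$$
\text{number of intervals}\le C(n\rho^{k_0/3}+\log n),\qquad
\text{loss}\le C(n^{-2}\rho^{k_0/3}+n^{-3}). \tag{12}
$$

*Optimal interval density.* Put $\lambda^\star=w_{\pi^\star}^{1/3}/\Phi(\pi^\star)$ and $\pi_t=(1-t)\pi^\star+t\delta_x$. By concavity, the quotient $(w_{\pi_t}^{1/3}-w_{\pi^\star}^{1/3})/t$ increases as $t\downarrow0$. It is integrable at $t=1$, and its integral is never positive. Monotone convergence gives $\int w\,w_{\pi^\star}^{-2/3}\le\Phi(\pi^\star)$, with the convention $0/0=0$. Equivalently,

$$
\int\frac{w(y;x)}{\lambda^\star(y)^2}\,dy\le K(\mathcal X)\qquad\text{for every }x\in\mathcal X. \tag{13}
$$

*Upper bound.* Fix $\varepsilon\in(0,1)$. Use (12) with $n=N$ and $k_0$ so large that the extremal regions take fewer than $\varepsilon N$ intervals and lose less than $\varepsilon N^{-2}$, for large $N$.

On $D=[a_{-k_0},a_{k_0}]$, take the density $\lambda=(1-\varepsilon)\lambda^\star+c$, where $c>0$ makes its integral one. Cut $D$ into $\lfloor(1-\varepsilon)N\rfloor$ intervals of equal $\lambda$-measure. For an interval with center $y_i$ and length $\Delta_i$, take $\sigma=S(y_i;x)$. By (H1), its loss is at most $(w(y_i;x)+o(1))\Delta_i^3/12$, uniformly in $i$ and $x$. The resulting Riemann sum and (13) give

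$$
\limsup_N 12N^2L_N^{\rm int}(\mathcal X)\le(1-\varepsilon)^{-4}K(\mathcal X)+12\varepsilon .
$$

*Lower bound.* Let $\pi$ be a probability measure with full support. Choose a compact $D\subset\{w_\pi>0\}$ and $g=w_\pi^{1/3}$, with $\nu(D)\ge(1-\varepsilon)\Phi(\pi)$. As $\tilde y-y\downarrow0$, uniformly on $D$,

$$
\frac{\kappa(y,\tilde y)}{(\tilde y-y)^2}\to\frac{w_\pi(y)}{2g(y)}=\frac{g(y)^2}2,\qquad \nu([y,\tilde y])\le(g(y)+o(1))(\tilde y-y).
$$

Hence there is $r>0$ such that (9) holds with $\gamma=1-\varepsilon$ and $h=\infty$ for pairs at distance at most $r$.

Any interval quantizer can be refined with a bounded number of thresholds so that the cells meeting $D$ have length at most $r$. Then (10) applies with $N+O(1)$ levels.

For a general quantizer, assume (H3). Then $\kappa$ is continuous and positive on the compact set of pairs at distance at least $r$. So (9) holds for all pairs, with some $h>0$ independent of $N$.

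In both cases $\liminf 12N^2\mathcal E\ge(1-\varepsilon)^4\Phi(\pi)^3$, uniformly over the quantizers. Measures with full support approximate $\pi^\star$, and we have proved the following.

**Theorem 1.** *Under (H1) and (H2), $12N^2L_N^{\rm int}(\mathcal X)\to K(\mathcal X)$. If (H3) also holds, then $12N^2L_N(\mathcal X)\to K(\mathcal X)$.*

*Remark.* When $\mathcal X$ is a point, the first statement is (1), now with control of the extremal regions. The second can fail without (H3). In a symmetric scale problem, merging $y$ with $-y$ divides the constant by four.

### B. Location parameter: common estimates

From now on $\mathcal Y=\mathbb R$ and $f(y;x)=f(y-x)$, with $f$ positive and twice continuously differentiable. The score is $S(y-x)$, where $S=-f'/f$. We write $L_N(R)$ and $K(R)$ for $\mathcal X=[-R,R]$. The value $R=\infty$ stands for the whole line, and $K(\infty)=\infty$. Put

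$$
J=\int S'(t)^2f(t)\,dt .
$$

We consider two classes of noise.

**(LC)** *Log-concave noise:* $S$ is strictly increasing and $S'\le C(1+|S|)$.

**(PT)** *Power tails:* $f(t)\sim c_0|t|^{-s}$ as $|t|\to\infty$, with $s>1$, and $|S(t)|+|S'(t)|\le C/(1+|t|)$.

*Tail estimates.* Let $\omega(t)=\sup_{|u|\le1}|S'(t+u)|$. Under (LC), translate the mode to $0$, which changes neither $L_N(R)$ nor $K(R)$. Put $V=\log(f(0)/f)$. This function is convex, with $V'=S$ and $V(t)\ge c|t|-C$.

Gronwall's inequality gives $1+|S(t+u)|\le e^{C|u|}(1+|S(t)|)$. For $t\ge1$ we have $V(t)\ge\int_{t-1}^tS$, and similarly for $t\le-1$. It follows that

$$
\omega(t)+\sup_{|u|\le1}|S(t+u)|\le C(1+V(t)). \tag{14}
$$

In both classes, therefore, $I_c$ and $\int\omega^2f$ are finite, and $0<J<\infty$.

For finite $R$, take $a_0=0$. For $k\ge1$, take $a_{\pm k}=\pm(R+k)$ under (LC) and $a_{\pm k}=\pm(R+2^k)$ under (PT). Under (LC), (H2) follows from (14) and the exponential decay of $f$. Under (PT), it follows directly with $\rho=2^{1-s}$. Outside $[a_{-1},a_1]$, the constants in (H2) do not depend on $R$.

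*Uniform quantization.* Consider a grid of step $\Delta$ on the whole line, and on each cell take for $\sigma$ the score at its center. In the variable $t=y-x$, the cells meeting $[-b,b]$ contribute $(\int_{-b}^b(S')^2f+o(1))\Delta^2/12$ as $\Delta\to0$. The others contribute at most $\Delta^2\int_{|t|>b}\omega^2f$. Letting $b\to\infty$, we find that the total is at most

$$
(1+o(1))\,J\Delta^2/12,\qquad\text{uniformly in }x. \tag{15}
$$

Suppose that $R\to\infty$ and $R=o(N)$. Apply (12) with $k_0=1$ and $n=N/\sqrt R$. The extremal regions then take $o(N)$ intervals and lose $O(R/N^2)$. Spread the remaining intervals uniformly over $[a_{-1},a_1]$. By (15),

$$
L_N(R)\le L_N^{\rm int}(R)\le(1+o(1))\,\frac{J(2R)^2}{12N^2}. \tag{16}
$$

*Modulo quantization.* For a period $T$ and $\Delta=T/N$, define

$$
Q_T(y)=\lfloor y/\Delta\rfloor\bmod N. \tag{17}
$$

Fix $x$, and let $W$ be any union of $N$ consecutive cells, in the variable $t=y-x$. Each output occurs exactly once in $W$. Let $\sigma(t)$ be the $T$-periodic function that equals, on each cell of $W$, the score at its center. If $\Delta\to0$, then (3) and (15) give

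$$
L(Q_T;x)\le(1+o(1))\frac{JT^2}{12N^2}+\int_{t\notin W}[S(t)-\sigma(t)]^2f(t)\,dt. \tag{18}
$$

We call the last term the folding error.

*Close pairs.* For the lower bounds, let $R$ be finite and let $\pi$ be Lebesgue measure on $[-R,R]$. Take $g=1$ and $D=[-R+b,R-b]$, where $b\ge1$ is a constant. For $y\le\tilde y$ in $D$ and $d=\tilde y-y$,

$$
\kappa(y,\tilde y)\ge\int_{-b}^b\frac{f(t)f(t+d)}{f(t)+f(t+d)}\,[S(t+d)-S(t)]^2dt. \tag{19}
$$

After division by $d^2$, the right side tends to $\frac12\int_{-b}^b(S')^2f$ as $d\to0$. Given $\varepsilon$, choose $b$ so that $\int_{-b}^b(S')^2f>(1-\varepsilon)J$. There is then $r\in(0,1]$, independent of $R$, such that

$$
\kappa(y,\tilde y)\ge(1-\varepsilon)Jd^2/2\qquad\text{for }d\le r. \tag{20}
$$

### C. Log-concave noise

Assume (LC). Let $T(v)$ be the length of the interval $\{V\le v\}$, and put

$$
T_N=T(2\log N)=\big|\{t:\ f(t)\ge N^{-2}\max f\}\big| .
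$$

Convexity and $V(0)=0$ give $T(\alpha v)\le\alpha T(v)$ for $\alpha\ge1$. In particular $T_N=O(\log N)$. Both endpoints of $\{V\le v\}$ go to infinity with $v$. Fix $\eta\in(0,1)$.

*Folding error.* Let $v=2(1+\eta)\log N$, and use the period $T=T(v)+1\le(1+\eta)T_N+1$. For large $N$ and any $x$, we can choose $W$ to contain $\{V\le v\}$ and to lie within distance $1$ of it.

By (14), $|\sigma|\le C\log N$. Outside $W$ we have $V>v$, so $|S-\sigma|\le C(1+V)$ there. The folding error is therefore at most

$$
C\int_{V>v}(1+V)^2e^{-V}\le\frac C{N^2}\int_{V>v}(1+V)^2e^{-\eta V/(1+\eta)}=o(N^{-2}).
$$

Since $\eta$ is arbitrary, (18) gives

$$
L_N(\infty)\le(1+o(1))\,\frac{JT_N^2}{12N^2}. \tag{21}
$$

*Distant pairs.* Suppose that $R\to\infty$ and $2R\le(1-\eta)T_N$. Write $[t_-,t_+]=\{V\le2(1-\eta)\log N\}$. This interval has length at least $(1-\eta)T_N$, and it contains $[-1,1]$ for large $N$.

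Take $y<\tilde y$ in $D$ with $d\ge r$. Since $d\le2R-2\le t_+-t_--2$, there is $x_0\in[y,\tilde y]$ such that

$$
y-x_0\ge t_-+1,\qquad \tilde y-x_0\le t_+-1 .
$$

Every $x$ with $|x-x_0|\le1$ belongs to $[-R,R]$. For such $x$, both $f(y-x)$ and $f(\tilde y-x)$ are at least $f(0)N^{-2(1-\eta)}$. Moreover, the interval $[y-x,\tilde y-x]$ meets $[-1,1]$ and has length at least $r$. Therefore

$$
S(\tilde y-x)-S(y-x)\ge\min_{|t|\le2}\,[S(t+r)-S(t)]>0 .
$$

It follows that $\kappa(y,\tilde y)\ge cN^{-2(1-\eta)}$.

Together with (20), this gives (9) with $\gamma=(1-\varepsilon)J$ and $h=cN^{-1+\eta}$. Since $|D|/N=O(\log N/N)$, we may apply (10):

$$
L_N(R)\ge\frac{(1-\varepsilon)J\,(2R-2b)^3}{2R\cdot12N^2}. \tag{22}
$$

*Asymptotic expression for the loss.* The function $L_N(R)$ is nondecreasing in $R$. For a general $R$ we can therefore use (22) at $\min\{R,(1-\eta)T_N/2\}$. Let $\varepsilon,\eta\to0$ and compare with (16) and (21). As $N$ and $R$ tend to infinity in any manner, $R=\infty$ included,

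$$
12N^2L_N(R)\sim J\min\{2R,T_N\}^2. \tag{23}
$$

Theorem 1 applies to every finite $R$, because strict monotonicity of $S$ gives (H3). Given finite $R_j\to\infty$, choose $N_j$ so large that $T_{N_j}\ge2R_j$ and that $12N_j^2L_{N_j}(R_j)/K(R_j)$ is within $1/j$ of one. Then (23) shows that $K(R_j)\sim4JR_j^2$.

The function $K$ is positive and continuous on $[0,\infty)$. Indeed, $K(R)$ is the maximum of $\Phi^3$ over the images, under multiplication by $R$, of the probability measures on $[-1,1]$. This is the maximum of a jointly continuous function over a fixed compact set.

Now take any sequence $R_N$ and pass to a subsequence that converges in $[0,\infty]$. If the limit is infinite, (2) follows from (23) and $K(R)\sim4JR^2$. If it is finite, (2) follows from Theorem 1, the monotonicity of $L_N$ and the continuity of $K$. This proves the main result.

**Theorem 2.** *Under (LC),*

$$
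\lim_{N\to\infty}\ \sup_{0\le R\le\infty}\left|\frac{12N^2L_N(R)}{\min\{K(R),\,JT_N^2\}}-1\right|=0 .
$$

*Here $K(0)=\big(\int|S'|^{2/3}f^{1/3}\big)^3$, and $K(R)\sim4JR^2$ as $R\to\infty$. The value $K(R)$ is attained asymptotically by interval quantizers. The value $JT_N^2$ is attained on the whole line by (17), with a suitable period $(1+o(1))T_N$.*

### D. Noise with power tails

Assume (PT). The folding error is now of the same order as the granular error. With $\zeta$ the Riemann zeta function, put

$$
A=\int S(t)^2dt,\qquad H=2c_0\zeta(s)A,\qquad 
\Psi(v)=\min_{T>0}\left\{\frac{JT^2}{12v^2}+\frac H{T^s}\right\}. \tag{24}
$$

The integral $A$ is not weighted by $f$. The function $\Psi$ is a constant multiple of $v^{-2s/(s+2)}$, so it is convex and decreasing. In this subsection $T=T_N$ denotes the minimizer for $v=N$:

$$
T_N=\left(\frac{6sHN^2}{J}\right)^{1/(s+2)},\qquad \Psi(N)=\left(1+\frac2s\right)\frac{JT_N^2}{12N^2}. \tag{25}
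$$

With $\Delta=T/N\to0$, the quantities $\Delta^2$, $T^{-s}$ and $\Psi(N)$ are constant multiples of one another.

*Folding error.* Choose $W$ with endpoints within $\Delta$ of $\pm T/2$. The folding error is

$$
\int_W\sum_{j\ne0}f(t+jT)\,[S(t+jT)-\sigma(t)]^2\,dt .
$$

For $t\in W$, $j\ne0$ and large $N$, we have $|t+jT|\ge|j|T/3$. Hence $T^s$ times the integrand is bounded by $C(1+|t|)^{-2}$. It converges pointwise to $2c_0\zeta(s)S(t)^2$, along any sequence of values of $x$. Dominated convergence and (18) give

$$
L_N(\infty)\le(1+o(1))\Psi(N). \tag{26}
$$

*Distant pairs.* Let $t^*$ be the largest point at which $|S|$ is maximal, and take $b>|t^*|+1$. Since $S$ tends to zero at infinity, $|S(t^*)|-|S(t^*+d)|\ge c$ for all $d\ge r$. As $S$ is Lipschitz, $|S(t)-S(t+d)|\ge c/2$ for $t$ in a fixed neighborhood of $t^*$. Thus (19) gives

$$
\kappa(y,\tilde y)\ge c\,d^{-s}\qquad\text{for }d\ge r. \tag{27}
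$$

If $R\to\infty$ and $R=o(T)$, then (9) holds with $\gamma=(1-\varepsilon)J$ and $h=cR^{-s/2}$. This $h$ is much larger than $R/N$. So (22) holds again, and it matches (16).

It remains to prove the lower bound when $R/T\to\infty$. By monotonicity we may take $R$ finite. We may also suppose that $\mathcal E\le2R\Psi(N)\le CR\Delta^2$, since otherwise the desired bound already holds.

Choose $b$ so large that, in addition, $\int_{-b}^bS^2>(1-\varepsilon)A$. Fix a small $\theta>0$. In the rest of the proof, $c$ and $C$ may depend on $\varepsilon$ but not on $\theta$. Limits in $N$ are taken with $\varepsilon$ and $\theta$ fixed.

*Step 1: reduction to clusters.* Place in $D$ as many windows of length $\theta T$ as possible, separated by gaps of length $\theta^2T$. There are at most $2R/(\theta T)$ windows, and their total length is at least $2R(1-\theta)-o(R)$. Delete the parts of all outputs that lie outside the windows.

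Apply the pairing in (8) to each output within each window. The distance $d(u)=y(m-u)-y(u)$ is nonincreasing on $(0,m/2)$. Keep the pairs with $d(u)\le\Delta/\theta$. They form the restriction of the output to an interval of length at most $\Delta/\theta$, which we call a *cluster*.

Every other pair has $\Delta/\theta<d(u)\le\theta T$. By (20) and (27), it satisfies

$$
\kappa\ge c\min\{\theta^{-2}\Delta^2,\ \theta^{-s}T^{-s}\}\ge c\,\Delta^2/\theta .
$$

Sum (8) over outputs and windows, using (4). Since $\mathcal E\le CR\Delta^2$, these other pairs have total mass at most $C\theta R$. Delete them.

Delete also all clusters of mass less than $\theta^2\Delta$. Their total mass is at most $N\cdot\frac{2R}{\theta T}\cdot\theta^2\Delta=2\theta R$. For large $N$, the surviving clusters have total mass at least $2R(1-C\theta)$.

*Step 2: loss near a cluster.* Fix one output $q_i$. Let its surviving clusters have left endpoints $z_1<\dots<z_n$ and masses $m_1,\dots,m_n$. Then

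$$
\theta^2\Delta\le m_j\le\Delta/\theta,\qquad z_{j+1}-z_j\ge\theta^2T .
$$

For large $N$, the intervals $[z_j-b,z_j+b]$ are disjoint subsets of $[-R,R]$.

Take $x=z_j-t$ with $|t|\le b$. The following estimates are uniform in $i$, $j$, $t$ and the quantizer. Cluster $j$ has probability $p=(1+o(1))m_jf(t)$ and centroid $S(t)+o(1)$. The other clusters of this output, if there are any, have joint centroid $o(1)$ and probability

$$
\tilde p=(1+o(1))\,c_0\sum_{l\ne j}\frac{m_l}{|z_l-z_j|^{s}}=O(\Delta T^{-s})=o(p).
$$

The last term of (4) is therefore $(S(t)^2+o(1))\tilde p$. For large $N$, its integral over $|t|\le b$ is at least $(1-\varepsilon)c_0A\sum_{l\ne j}m_l|z_l-z_j|^{-s}$.

For the loss of cluster $j$ itself, apply (8) with Lebesgue measure on $[z_j-b,z_j+b]$. The cluster has diameter $o(1)$, so the kernel on it is $(\int_{-b}^b(S')^2f+o(1))d^2/2$. Its integrated loss is thus at least $(1-\varepsilon)Jm_j^3/12$.

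Add these bounds over $j$, and exchange $j$ and $l$ in the double sum. We obtain

$$
\int_{-R}^R\ell(q_i;x)\,dx\ge(1-\varepsilon)\sum_jm_j\left[\frac{Jm_j^2}{12}+c_0A\sum_{l\ne j}|z_l-z_j|^{-s}\right]. \tag{28}
$$

*Step 3: equal masses and spacings are optimal.* We adapt the classical convexity argument for particles on a line [17] to variable masses. Choose $k_0$ so that $\zeta_0=\sum_{k=1}^{k_0}k^{-s}\ge(1-\varepsilon)\zeta(s)$. For $k_0<j\le n-k_0$, define the local spacing

$$
d_j=\frac1{\zeta_0}\sum_{k=1}^{k_0}k^{-s}\,\frac{z_{j+k}-z_{j-k}}{2k}.
$$

Two applications of the convexity of $t^{-s}$ give

$$
\sum_{l\ne j}|z_l-z_j|^{-s}\ge2\sum_{k=1}^{k_0}k^{-s}\left(\frac{z_{j+k}-z_{j-k}}{2k}\right)^{-s}\ge2\zeta_0\,d_j^{-s}.
$$

The bracket in (28) is therefore at least

$$
(1-\varepsilon)\left[\frac{Jm_j^2}{12}+\frac{H}{d_j^{s}}\right]\ge(1-\varepsilon)\,\Psi(d_j/m_j).
$$

Each gap between consecutive points is counted at most $2k$ times in $\sum_j(z_{j+k}-z_{j-k})$. Hence $\sum_jd_j\le2R$ for each output.

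Over all outputs, the clusters for which $d_j$ is undefined have mass at most $2k_0N\Delta/\theta=o(R)$. Let $M$ be the total mass of the others, so that $M\ge2R(1-C\theta)$. Their spacings add up to at most $2RN$. Jensen's inequality with weights $m_j$ gives

$$
\mathcal E\ge(1-\varepsilon)^2M\,\Psi(2RN/M)\ge(1-\varepsilon)^2(1-C\theta)^3\,2R\,\Psi(N).
$$

Let $N\to\infty$, then $\theta\to0$, then $\varepsilon\to0$. With (26), this proves the following.

**Theorem 3.** *Assume (PT), and let $T_N$ be given by (25).*

*i) If $R_N\to\infty$ and $R_N/T_N\to0$, then $L_N(R_N)\sim JR_N^2/(3N^2)$.*

*ii) If $R_N/T_N\to\infty$, in particular on the whole line, then*

$$
L_N(R_N)\sim\left(1+\frac2s\right)\frac{JT_N^2}{12N^2}.
$$

*This is of order $N^{-2s/(s+2)}$, and it is attained by (17) with period $T_N$.*

## III. Application of the Results

We consider the generalized Gaussian distributions (GGD) and the Student t distributions (STD). With unit scale, their densities are

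$$
f_{GGD}(t)=\frac{\beta\,e^{-|t|^\beta}}{2\Gamma(1/\beta)},\qquad 
f_{STD}(t)=\frac{(1+t^2/\beta)^{-(\beta+1)/2}}{\sqrt\beta\,B(\beta/2,1/2)} .
$$

### A. Location parameter estimation

*Generalized Gaussian distributions.* For $\beta\ge2$, (LC) holds with $S(t)=\beta\,\mathrm{sign}(t)|t|^{\beta-1}$, and $T_N=2(2\log N)^{1/\beta}$. Theorem 2 gives

$$
L_N(\infty)\sim\frac{\beta^2(\beta-1)^2\,\Gamma(2-3/\beta)}{3\,\Gamma(1/\beta)}\;\frac{(2\log N)^{2/\beta}}{N^2}.
$$

In the Gaussian case $I_c=2$, and the relative loss is $4\log N/(3N^2)$. For a known mean it is $\sqrt3\,\pi/(2N^2)$.

*Student t distributions.* Here $S(t)=(\beta+1)t/(\beta+t^2)$, and (PT) holds with $s=\beta+1$. The variable $v=\beta/(\beta+t^2)$ has the Beta$(\beta/2,1/2)$ law, and $S'=(1+1/\beta)v(2v-1)$. Thus

$$
c_0=\frac{\beta^{\beta/2}}{B(\beta/2,1/2)},\qquad A=\frac{\pi(\beta+1)^2}{2\sqrt\beta},\qquad 
J=\frac{(\beta+1)(\beta+2)(\beta^2+8\beta+19)}{\beta(\beta+3)(\beta+5)(\beta+7)} .
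$$

A nonconstant rational function cannot agree with one of its translates on an interval. So (H3) holds for each fixed $R>0$, and the loss is asymptotic to $K(R)/(12N^2)$. On the whole line it is of order $N^{-2(\beta+1)/(\beta+3)}$.

For the Cauchy distribution ($\beta=1$), we have $I_c=1/2$, $J=7/8$ and $H=2\pi^2/3$. Therefore

$$
L_N(\infty)\sim\frac{\sqrt7\,\pi}{6N}.
$$

### B. Scale parameter estimation

Let the location be known and equal to zero, and let $\delta$ be the scale. Then $x=\log\delta$ is a location parameter for $\log|Y|$. The sign of $Y$ is independent of $|Y|$ and has a law free of $\delta$. A quantizer of $Y$ is therefore a randomized quantizer of $\log|Y|$, and our lower bounds cover it. The relative loss is the same for $x$ and for $\delta$.

*Generalized Gaussian distributions.* The noise density is proportional to $\exp(t-e^{\beta t})$. Its score $S=\beta e^{\beta t}-1$ satisfies $S'=\beta(1+S)$, so (LC) holds for all $\beta>0$. We have $I_c=\beta$, $J=\beta^2(\beta+1)$ and $T_N\sim2\log N$. Hence

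$$
\frac{L_N(\infty)}{I_c}\sim\frac{\beta(\beta+1)}3\,\frac{\log^2N}{N^2}.
$$

*Student t distributions.* With $v=\beta/(\beta+e^{2t})$, we have $S=\beta-(\beta+1)v$ and $S'=2(\beta+1)v(1-v)$. So (LC) holds for all $\beta>0$, with

$$
I_c=\frac{2\beta}{\beta+3},\qquad J=\frac{12\beta(\beta+1)(\beta+2)}{(\beta+3)(\beta+5)(\beta+7)},\qquad T_N\sim2\left(1+\frac1\beta\right)\log N .
$$

Table I collects the Gaussian and Cauchy cases.

| Problem | Period (asymptotic) | $L_N(\infty)/I_c$ (asymptotic) | Additional bits |
|---|---|---|---|
| Gaussian location | $2\sqrt{2\log N}$ | $\dfrac{4\log N}{3N^2}$ | $\frac12\log_2N_B+O(1)$ |
| Cauchy location | $(8\pi N/\sqrt7)^{1/2}$ | $\dfrac{\sqrt7\,\pi}{3N}$ | $N_B+O(1)$ |
| Gaussian scale | $2\log N$ | $\dfrac{2\log^2N}{N^2}$ | $\log_2N_B+O(1)$ |
| Cauchy scale | $4\log N$ | $\dfrac{\log^2N}{N^2}$ | $\log_2N_B+O(1)$ |

**Table I.** Minimax relative loss for an unrestricted parameter. The last column gives the additional bits needed to match an $N_B$-bit interval quantizer tuned to the true parameter, whose loss is of order $2^{-2N_B}$.

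## IV. The Non-Adaptive Approach

### A. Threshold quantizers

On a large range, the interval quantizers of [1] are far from optimal without feedback. Suppose that $R\to\infty$ and $R=o(N)$. Adding thresholds spaced by $r$ in $D$ costs $o(N)$ levels. Then (20), (10) and (16) give

$$
L_N^{\rm int}(R)\sim \frac{JR^2}{3N^2}.
$$

This grows with $R$, whereas the minimax loss saturates. On the whole line, the FI of any interval quantizer tends to zero as $x\to\infty$, so $L_N^{\rm int}(\infty)=I_c$.

Giving different quantizers to different sensors cannot improve on $L_N(R)$. Their average FI is that of a single randomized quantizer, with $U$ equal to the sensor index.

### B. Removing the periodic ambiguity

The outputs of (17) identify $x$ only modulo $T$. To remove this ambiguity, let $U$ select, with probability $N^{-3}$, the binary quantizer $\mathbf 1\{Y>0\}$ in place of (17). The probability $\mathbb P_x(Y>0)$ is strictly increasing in $x$, so the model becomes identifiable on the whole line. The loss increases by at most $I_cN^{-3}$, and no constant above changes.

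As in [1], the criterion is the FI, which describes the large-sample variance at a fixed $x$. We do not claim a finite-sample risk bound that is uniform over the line.

## V. Conclusions

We have extended the high-resolution formula for the FI loss to quantizers that do not know the parameter, with lower bounds valid for every scalar quantizer. For log-concave noise satisfying (LC), a single expression covers all parameter ranges. It starts at the formula of [1], grows quadratically with the range, and saturates at a value fixed by a level set of the density. For power tails, an unbounded range changes the exponent of the loss.

On the whole line, a uniform quantizer followed by a modulo operation is asymptotically optimal. Replacing feedback costs about $\frac12\log_2N_B$ additional bits for a Gaussian mean, and it doubles the number of bits for a Cauchy location.

We have not determined the constant for power tails when $R$ is comparable to $T_N$. The smoothness assumption also excludes GGD location problems with $\beta<2$. Vector measurements and joint estimation of location and scale are natural next problems.
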